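\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,algorithm,setspace}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}
\title{Adaptive Perimeter Surveillance with Unknown Detection Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\onehalfspacing

\begin{abstract}
A team of searchers is repeatedly allocated to intervals of a perimeter of $K$ cells, and each searcher detects only some of the Poisson events in its interval. Grant et al.\ (2020) bounded the regret of an upper confidence bound policy for this problem when the detection probabilities are known. We improve the leading term of their bound by a factor of order $K^2/\gamma_{min}$, where $\gamma_{min}$ is the smallest detection probability, and we remove the assumption that the probabilities are known. They may follow any log-linear model. In particular, both the effectiveness of each searcher and its decay with the length of the interval may be arbitrary and unknown. Each unknown parameter adds a term of order $(R/\Delta)\log n$ to the regret, where $R$ is the expected number of detections per round within the scope of that parameter and $\Delta$ is an associated optimality gap. The bound holds at every horizon $n$, and no term depends on a smallest rate or detection probability. Lower bounds show that the order of the coefficient of $\log n$ cannot be improved in general.
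\end{abstract}

\section{Introduction}\label{sec:intro}

When a patrol reports few crossings on a stretch of border, the stretch may be quiet, or the patrol may be missing most of what happens there. The same ambiguity affects surveys of wildlife and searches for illegal fishing. It matters most when resources are scarce. A searcher given a longer stretch is exposed to more events but detects a smaller share of them, and the best allocation depends on how quickly that share falls.

\citet{Grant2020} model this as a sequential problem. In each round a controller assigns $U$ searchers to disjoint intervals of a line of $K$ cells. Events occur in cell $k$ at an unknown rate $\lambda_k$, and each is detected with a probability that depends on the allocation. Their main result, Theorem 1, supposes that all these probabilities are known, together with a bound $\lambda_{max}$ on the rates. It bounds the regret of their FP-CUCB algorithm after $n$ rounds by a constant plus a multiple of $\log n$. That multiple is at least
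\begin{equation}\label{eq:old}
24K^2\sum_{k=1}^K\frac{\lambda_{max}}{\gamma_{k,min}\,\Delta^k_{min}}.
\end{equation}
Here $\gamma_{k,min}$ is the smallest positive detection probability in cell $k$, and $\Delta^k_{min}$ is the smallest optimality gap of a suboptimal allocation that searches $k$ (the gap used in their proof). A corollary allows unknown baseline probabilities, but still requires the controller to know exactly how detection scales with the length of an interval.

A controller who does not know the event rates is unlikely to know this scaling, since both must be inferred from the same counts. We ask how much regret this further ignorance must cost. The expected counts are now products of unknown quantities. Some of these affect one cell, while others affect a whole patrol or the whole team. We show that each can be charged separately, in proportion to the number of detections that it can affect.

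\subsection{Related Literature}

Adaptive detection of Poisson events has also been studied on continuous domains \citep{Grant2019,Mutny2021,GrantSzechtman2021}. In these works the intensity is unknown, and detection is either perfect or governed by a known filtering function.

With known detection probabilities, the problem is a weighted version of the combinatorial multi-armed bandit of \citet{Chen2013}, for which guarantees have improved considerably. Consider $K$ arms, of which at most $m$ are played at once. \citet{Kveton2015} obtain regret of order $Km\log(n)/\Delta$. \citet{WangChen2017} remove the reciprocal of the smallest triggering probability, which is an analogue of $1/\gamma_{k,min}$, and \citet{Liu2022} adapt to the variances. For independent arms the factor $m$ can be reduced to $\log^2m$ or $\log m$ \citep{Combes2015,Degenne2016,Zhang2024}. \citet{Wagenmaker2021} remove it from the coefficient of $\log n$ for sub-Gaussian rewards, using experimental design. The order $K/\Delta$ that we obtain for known detection probabilities therefore has a precedent. None of these results allows the weights to be unknown and shared between arms.

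Products of unknown parameters arise in rank-one bandits \citep{Katariya2017} and in ranking with unknown position bias \citep{Komiyama2017}. These have Bernoulli feedback and particular action sets. Closer to our work are generalised linear bandits with $d$ parameters. For logistic bandits with one observation per round, \citet{Mason2022} use elimination and experimental design to obtain a coefficient of $\log n$ of order $d\sigma^2/\Delta+d^2\kappa$. Here $\sigma^2$ is the reward variance of the best action and $\kappa$ is, roughly, the reciprocal of the smallest variance. \citet{Liu2024} obtain $\tilde O(d\sqrt{mn}+\kappa d^2)$ regret for combinatorial logistic bandits, and note that Poisson rewards can be treated similarly. A bound of the former kind would charge each of our parameters for the variance of the whole team's reward, which loses a factor of up to $K$. Moreover, $\kappa$ is unbounded in our problem.

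For general structured bandits there are policies which, under regularity conditions, attain the instance-specific constant of \citet{Graves1997} as $n\to\infty$ \citep{Combes2017,DongMa2023}. That constant is defined implicitly by an optimisation problem. Our aim is an explicit bound that holds at every horizon, and we do not claim to attain their constant.

Several of our tools are classical. We use phased elimination with optimal designs \citep[Chapter 22]{Lattimore2020}, with separate designs for linearisation and for precision as in \citet{Mason2022}. Our design criterion is a weighted relative of that of \citet{Kiefer1960}. We optimise it by an exchange method in the spirit of \citet{Fedorov1972}, analysed through a potential as in \citet{Agarwal2014}. Weighted least squares on logarithms of counts goes back at least to \citet{Grizzle1969}, and squaring the length of successive epochs is used by \citet{AuerOrtner2010}. To our knowledge, the design that respects the scope of each parameter and the resulting regret bound are new.

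\subsection{Key Contributions}

Our contributions are as follows.
\begin{itemize}
\item A finite-time regret bound (Theorem \ref{thm:main}) for log-linear models of rates and detection probabilities. Its leading term is $\sum_i(R_i/\Delta^i)\log n$, with one summand for each unknown parameter. The policy needs neither the horizon nor any bound on the parameters, and optimal actions need not be unique.
\item For known detection probabilities, the replacement of \eqref{eq:old} by a constant multiple of $\sum_k\gamma_{k,max}\lambda_k/\Delta^k_{min}$, plus a term that is only logarithmic in the gaps (Corollary \ref{cor:known}).
\item For entirely unknown scaling functions, a leading term that is linear in $K$, although each searcher has order $K^2$ possible intervals (Corollary \ref{cor:unknown}).
\item Lower bounds (Theorem \ref{thm:lower}) showing that the terms for the rates, the terms for the detection parameters and the remaining part of the coefficient of $\log n$ are all needed.
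\end{itemize}

\subsection{Paper Outline}

Section \ref{sec:model} sets out the model. Section \ref{sec:full} treats the optimisation problems that arise when rates are given, including the planning of a batch of searches. Section \ref{sec:seq} presents the policy, its upper and lower bounds, and their consequences in four cases. Section \ref{sec:disc} is a discussion. Supporting proofs are in the appendices.

\section{The Model}\label{sec:model}

We write $[W]=\{1,\dots,W\}$. A \emph{patrol} $\pi$ consists of a searcher $u\in[U]$ and an interval of cells in $[K]$. An \emph{action} $\ba\in\cA$ is a set of patrols with distinct searchers and disjoint intervals. Thus
\[
|\cA|\le A:=(K+1)^{2U}.
\]
The detection probability $\gamma_k(\ba)$ is zero if cell $k$ is not searched. Otherwise it lies in $(0,1]$ and depends only on $k$ and the patrol containing $k$. In round $t$ the controller chooses $\ba_t$ and observes counts in the $K$ cells. Given the past, these are independent and Poisson with means $\lambda_k\gamma_k(\ba_t)$. We define
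\[
r(\ba)=\sum_{k=1}^K\lambda_k\gamma_k(\ba),\qquad \opt=\max_{\ba\in\cA}r(\ba),\qquad \Delta_\ba=\opt-r(\ba),\qquad Reg(n)=\mathbb{E}\sum_{t=1}^n\Delta_{\ba_t}.
\]
The smallest positive gap is $\Delta_{min}$. We assume $\opt>0$, since otherwise there is no regret.

The rates are always unknown. We have four main cases in mind for the detection probabilities, of which the first two are those analysed by \citet{Grant2020}. Suppose that cell $k$ is searched by $u$ in an interval of length $\ell$.
\begin{enumerate}
\item[(I)] All $\gamma_k(\ba)$ are known.
\item[(II)] $\gamma_k(\ba)=\omega_{ku}\phi_u(\ba)$, with unknown baselines $\omega_{ku}\in(0,1]$ and known scaling functions $\phi_u\le1$.
\item[(III)] $\gamma_k(\ba)=\omega_{ku}\phi_u(\ell)$, where all $\omega_{ku}\in(0,1]$ and all $\phi_u(\ell)\in(0,1]$ are unknown.
\item[(IV)] $\gamma_k(\ba)=\psi_k(\ba)\exp(\mathbf{z}_k(\ba)^T\boldsymbol\vartheta)$, with $\boldsymbol\vartheta\in\mathbb{R}^p$ unknown. The factor $\psi_k$ and the covariates $\mathbf{z}_k$ are known functions of the patrol containing $k$. An example is $\gamma_k(\ba)=\omega_u\ell^{-\vartheta_u}$.
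\end{enumerate}

One formulation covers them all. Each pair consisting of a patrol and one of its cells is given a known \emph{type} $s\in[D]$, which is inherited by the detections made there. Every type is given to at least one pair, so $D\le UK^3\le A^2$. We make three assumptions.
\begin{enumerate}
\item[(A1)] The expected number of type $s$ detections made by patrol $\pi$ is $g_s(\pi)\mu_s$. The rate $\mu_s\ge0$ is unknown. The \emph{exposure} $g_s(\pi)$ is known, and is positive exactly when $\pi$ has a cell of type $s$.
\item[(A2)] There are known functions $f_1,\dots,f_d:[D]\to\mathbb{R}$ and unknown $\theta_1,\dots,\theta_d\in\mathbb{R}$ such that $\log\mu_s=\sum_i\theta_if_i(s)$ whenever $\mu_s>0$.
\item[(A3)] Each $f_i$ vanishes outside a known set $S_i\subseteq[D]$, its \emph{scope}. For $i'<i$, either $S_{i'}\subseteq S_i$ or $S_{i'}\cap S_i=\emptyset$.
\end{enumerate}
Assumption (A3) can always be met by taking every scope to be $[D]$, but smaller scopes give better bounds. The types and scopes for cases (I)--(IV) are given in Sections \ref{sec:known} and \ref{sec:unknown}.

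Put $g_s(\ba)=\sum_{\pi\in\ba}g_s(\pi)$ and $\bg(\ba)=(g_s(\ba))_{s\in[D]}$, so that $r(\ba)=\sum_sg_s(\ba)\mu_s$. An action \emph{meets} a set $S$ of types if $g_s(\ba)>0$ for some $s\in S$. A set of actions meets $S$ if one of its members does. For a finite list $P$ of actions, with repetitions allowed, we write $\bN(P)=\sum_{\ba\in P}\bg(\ba)$. If $P$ is fixed and then played, the total counts $Y_s$ of each type are independent and Poisson with means $N_s(P)\mu_s$.

\section{The Full Information Problem}\label{sec:full}

For any given coefficients $q_\pi$, the best action solves the integer program (IP) of \citet{Grant2020}:
\begin{equation}\label{eq:IP}
\max\sum_\pi q_\pi a_\pi\quad\text{such that}\quad\sum_{\pi\text{ uses }u}a_\pi\le1,\ u\in[U],\qquad\sum_{\pi\text{ contains }k}a_\pi\le1,\ k\in[K],\qquad a_\pi\in\{0,1\}.
\end{equation}
Any linear function of $\bg(\ba)$ can be maximised in this way. Our policy will maximise such functions over subsets $\cB\subseteq\cA$ defined by further linear constraints.

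We also need to solve a planning problem. Given approximate rates, which actions of $\cB$ should be played so that the reward of every action of $\cB$ can be estimated well? Fix a set $\cT$ of types, each met by $\cB$, and approximate rates $\rho_s>0$ for $s\in\cT$. For $\mathbf{x}\in[0,\infty)^D$ and functions $f,f'$ on $\cT$, define
\[
\langle f,f'\rangle_{\mathbf{x}}=\sum_{s\in\cT}x_s\rho_sf(s)f'(s),\qquad\|f\|^2_{\mathbf{x}}=\langle f,f\rangle_{\mathbf{x}}.
\]
Restrict the $f_i$ to $\cT$. Let $V_i$ be the span of $f_1,\dots,f_i$, let $V_0=\{0\}$, and let $I=\{i:V_i\ne V_{i-1}\}$. For an exposure vector $\bN$ that is positive on $\cT$, let $e_i$ be $f_i$ minus its $\langle\cdot,\cdot\rangle_\bN$-orthogonal projection onto $V_{i-1}$. The $e_i$ with $i\in I$ depend on $\bN$ and form an orthogonal basis of $V_d$. Given weights $w_i\ge0$, the \emph{score} of an action is
\begin{equation}\label{eq:score}
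\Psi_\bN(\ba)=\sum_{i\in I}w_i\frac{\|e_i\|^2_{\bg(\ba)}}{\|e_i\|^2_\bN}.
\end{equation}
It is linear in $\bg(\ba)$. Algorithm \ref{alg:plan} adds actions of high score and deletes those of low score.

\begin{algorithm}[ht]
\caption{Planning a batch}\label{alg:plan}
\textbf{Inputs:} $\cB$, $\cT$, $(\rho_s)$, $(f_i,w_i)$, and a base list $P^0$ of actions of $\cB$ with $\bN(P^0)\ge\bg(\ba)$ for all $\ba\in\cB$.

Start with an empty list $P$, and keep $\bN=\bN(P^0)+\bN(P)$ up to date. While either is possible:
\begin{itemize}
\item add to $P$ an action $\ba\in\cB$ with $\Psi_\bN(\ba)>4$, or
\item delete from $P$ one entry $\ba$ with $\Psi_\bN(\ba)<1/4$.
\end{itemize}
\textbf{Output:} $P$.
\end{algorithm}

\begin{lemma}\label{lem:plan}
Let $W=\sum_{i\in I}w_i$. Algorithm \ref{alg:plan} stops after at most $4W\log(1+W)$ steps. At that point:
\begin{enumerate}
\item[(i)] $\Psi_\bN(\ba)\le4$ for all $\ba\in\cB$, and $|P^0|+|P|\ge W/4$;
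\item[(ii)] each $e_i$ vanishes outside $S_i$;
\item[(iii)] for every $\cB'\subseteq\cB$, the number of entries of $P$ in $\cB'$ is at most $4\sum w_i$, where the sum is over those $i\in I$ for which $\cB'$ meets $S_i$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:plan}. Part (iii) holds for every $\cB'$ at once. We may therefore apply it to the suboptimal actions, even though the controller cannot identify them. Each step needs at most one IP, so by (i) a batch of $T$ rounds is planned in $O(T\log(1+T))$ such steps.

One special case is used repeatedly. A \emph{cover} of $\cB$ is a list containing, for each type $s$ met by $\cB$, one action of $\cB$ that maximises $g_s$. It has at most $D$ entries and is a valid base list. Run Algorithm \ref{alg:plan} from a cover, with $\cT$ the set of all types met by $\cB$ and with $\rho_s=1$. In place of the $f_i$, use the indicator functions of single types, each with its own type as scope and with a common weight $v$. We call the cover together with the output $\mathrm{Survey}(\cB,v)$. The score is now $v\sum_sg_s(\ba)/N_s$, so the exposure $\bN$ of the survey satisfies
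\begin{equation}\label{eq:survey}
\sum_{s:\,g_s(\ba)>0}\frac{g_s(\ba)}{N_s}\le\frac4v,\qquad\ba\in\cB.
\end{equation}

\section{Sequential Problem}\label{sec:seq}

Two difficulties arise when the detection probabilities are unknown. First, the model is linear only on the logarithmic scale, where a type with a very small rate cannot be estimated at reasonable cost. Second, an error in a shared parameter affects many cells in the same direction, so errors do not cancel across cells as they do in case (I).

We handle the first with a survey. It separates the types whose rates can be estimated to within a constant factor from those whose total contribution to any reward is negligible. We handle the second by giving each parameter a weight proportional to the reward within its scope.

\subsection{The FP-CPE algorithm}

Algorithm \ref{alg:main} describes the policy, which we call FP-CPE (Filtered Poisson Combinatorial Phased Elimination). Each $\hat r$ is linear in $\bg(\ba)$, so $\cB_j$ is described by the constraints of \eqref{eq:IP} and $j-1$ further inequalities. As $\hat r\ge0$, each $\cB_j$ contains a non-empty action, and so every phase lasts at least one round.

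\begin{algorithm}[ht]
\caption{FP-CPE}\label{alg:main}
For epochs $m=0,1,\dots$, discard all earlier data and run the following for $n_m=A^{2^m}$ rounds, with $\beta=5\log n_m$ and $H=2\beta+3D$.

\medskip
\textbf{Initialisation Phase:} Play $\mathrm{Survey}(\cA,1)$, with exposures $\bN$ and counts $\bY$. Set $\cB_1=\cA$ and
\[
\epsilon_1=\max_{\ba\in\cA}\sum_sg_s(\ba)\frac{2(Y_s+H)}{N_s}.
\]
\textbf{Iterative Phase:} For $j=1,2,\dots$
\begin{itemize}
\item Play $P^0=\mathrm{Survey}(\cB_j,200H/\epsilon_j)$, with exposures $\bN^0$ and counts $\bY^0$. Set $\cT=\{s:Y^0_s\ge16H\}$, and $\rho_s=Y^0_s/N^0_s$ for $s\in\cT$.
\item Obtain $P$ from Algorithm \ref{alg:plan} on $\cB_j$, with base list $P^0$, the model's functions $f_i$, and
\[
w_i=\frac{625\beta\tilde R_i}{\epsilon_j^2},\qquad\tilde R_i=\max_{\ba\in\cB_j}\sum_{s\in S_i\cap\cT}g_s(\ba)\rho_s.
\]
\item Play $P^0$ again and then $P$. Let $\bN$ and $\bY$ be the exposures and counts of these rounds alone. Let $\hat f$ be the $\langle\cdot,\cdot\rangle_\bN$-orthogonal projection of $s\mapsto\log(\max(Y_s,1)/N_s)$ onto $V_d$, and set
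\[
\hat r(\ba)=\sum_{s\in\cT}g_s(\ba)\exp(\hat f(s)).
\]
\item Set $\cB_{j+1}=\{\ba\in\cB_j:\hat r(\ba)\ge\max_{\ba'\in\cB_j}\hat r(\ba')-2\epsilon_j\}$ and $\epsilon_{j+1}=\epsilon_j/2$.
\end{itemize}
\end{algorithm}

To state the bound we need a reward and a gap for each parameter. For a set $S$ of types, let
\[
\Delta(S)=\min\{\Delta_\ba:\Delta_\ba>0,\ \ba\text{ meets }S\},
\]
with $\min\emptyset=\infty$, and write $\Delta(s)=\Delta(\{s\})$. For $i\in[d]$ define
\[
R_i=\max_{\ba\in\cA}\sum_{s\in S_i}g_s(\ba)\mu_s,\qquad\Delta^i=\max\Big(\Delta(S_i),\ \min\big\{\Delta_\ba:\ba\text{ meets }\{s:f_i(s)\ne0\}\big\}\Big).
\]
Thus $R_i\le\opt$ and $\Delta^i\ge\Delta(S_i)\ge\Delta_{min}$. With $\log^+y=\log\max(y,1)$, set
\[
\Gamma=\sum_{i=1}^d\frac{R_i}{\Delta^i},\qquad\Lambda=\sum_{s=1}^D\Big(1+\log^+\frac{\opt}{\Delta(s)}\Big),\qquad L_n=\log n+U\log(K+1).
\]

\subsubsection{Upper bound on regret}

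\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under (A1)--(A3), the regret of FP-CPE satisfies, for every $n\ge1$,
\begin{equation}\label{eq:main}
Reg(n)\le C(\Gamma+\Lambda)L_n+CD(\opt+\Lambda)\log(4L_n).
\end{equation}
\end{theorem}

The gaps enter \eqref{eq:main} polynomially only through $\Gamma$, and the last term grows as $\log\log n$. Neither the size of the $\theta_i$ nor the conditioning of the $f_i$ appears, and the parameters need not be identifiable.

\medskip\noindent
\emph{Proof of Theorem \ref{thm:main}:} We combine two propositions, one on the accuracy of a phase and one on the cost of an epoch. Both are proved in Appendix \ref{app:props}. For the analysis we let each epoch continue beyond its $n_m$ rounds, so that every phase is completed. The first proposition rests on the following standard bounds, proved in Appendix \ref{app:conc}.

\begin{lemma}\label{lem:conc}
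Let $Y_1,\dots,Y_D$ be independent Poisson variables with means $M_s\ge0$. Let $Z_s=(\sqrt{Y_s}-\sqrt{M_s})^2$, $\beta>0$ and $H=2\beta+3D$.
\begin{enumerate}
\item[(i)] $\mathbb{P}(Z_s>\beta)\le2e^{-\beta}$ for each $s$, and $\mathbb{P}(\sum_sZ_s>H)\le e^{-\beta}$.
\item[(ii)] Let $t_s$ be constants with $M_s\ge\beta$ whenever $t_s\ne0$, and let $\sigma^2=\sum_st_s^2M_s$. Then $\mathbb{P}\big(|\sum_st_s(Y_s-M_s)|>2\sigma\sqrt\beta\big)\le2e^{-\beta}$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:acc}
Given any history at the start of phase $j$, with probability at least $1-6A^2e^{-\beta}$,
\begin{equation}\label{eq:acc}
\tfrac9{16}\rho_s\le\mu_s\le\tfrac{25}{16}\rho_s\ \text{ for all }s\in\cT,\qquad|\hat r(\ba)-r(\ba)|\le\epsilon_j\ \text{ for all }\ba\in\cB_j.
\end{equation}
\end{proposition}

At most $n_m-1$ phases begin within epoch $m$. Call the epoch \emph{good} if \eqref{eq:acc} holds in each of its first $n_m-1$ phases and its initialisation satisfies $|\sqrt{Y_s}-\sqrt{N_s\mu_s}|\le\sqrt H$ for all $s$. By Lemma \ref{lem:conc}(i) and Proposition \ref{prop:acc}, it fails to be good with probability at most $6A^2n_me^{-\beta}\le6n_m^{-2}$. Since no gap exceeds $\opt$, this event adds at most $6\,\opt/n_m\le2\,\opt$ to the regret.

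For $x\ge0$, let $\Gamma_x$ and $\Lambda_x$ be $\Gamma$ and $\Lambda$ with $\Delta^i$ replaced by $\max(\Delta^i,x)$ and $\Delta(s)$ replaced by $\max(\Delta(s),x)$.

\begin{proposition}\label{prop:cost}
For every $x\ge0$, in a good epoch the sum of $\Delta_{\ba_t}$ over the rounds with $\Delta_{\ba_t}>x$ is at most
\[
6\cdot10^5\,\beta\,\Gamma_x+4\cdot10^4\,H\Lambda_x+133\,D\,\opt.
\]
\end{proposition}

Suppose that round $n$ lies in epoch $\bar m$. If $\bar m=0$ then $\log n_{\bar m}=2U\log(K+1)$. Otherwise $\log n_{\bar m}=2\log n_{\bar m-1}\le2\log n$. In both cases $2^{\bar m}\le\log n_{\bar m}\le2L_n$. Hence at most $\log_2(4L_n)$ epochs have begun. Their values of $\beta$ double, and so sum to at most $20L_n$. The rounds with $\Delta_{\ba_t}\le x$ contribute at most $nx$. Summing over epochs and using $H=2\beta+3D$, we obtain
\begin{equation}\label{eq:withx}
Reg(n)\le nx+C(\Gamma_x+\Lambda_x)L_n+CD(\opt+\Lambda_x)\log(4L_n)
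\end{equation}
with $C=2\cdot10^7$. Taking $x=0$ gives \eqref{eq:main}. $\square$

\subsubsection{Lower bound on regret}

Following \citet{Lai1985}, we call a policy \emph{uniformly good} for a model if its regret is $o(n^\alpha)$ for every $\alpha>0$ on every instance of that model. We write $c^*$ for the infimum of $\liminf_nReg(n)/\log n$ over such policies, at a given instance. Theorem \ref{thm:main} shows that $c^*\le C(\Gamma+\Lambda)$. In cases (I), (III) and (IV), $\Gamma$ refers below to the scopes of Sections \ref{sec:known} and \ref{sec:unknown}.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $K\ge2U$ and $0<\Delta\le\lambda/2$. Case (I) has an instance with largest rate $\lambda$ and $\Delta_{min}=\Delta$ for which
\[
\Gamma\le\frac{K\lambda}{\Delta},\qquad c^*\ge\frac{K\lambda}{8\Delta}.
\]
\item[(b)] Let $c$ be a positive integer with $2cU\le K$, and let $0<\Delta\le Q/(2K)$. Case (III) has an instance with all rates equal to $Q/c$, largest patrol reward $Q$ and $\Delta_{min}=\Delta$ for which
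\[
\Gamma\le\frac{2KUQ}{\Delta},\qquad c^*\ge\frac{KUQ}{8\Delta}.
\]
The lower bound remains true if the rates and baselines are known and each $\phi_u$ is known to be non-increasing. For $U=1$ and any $p\le K-c$, the same instance belongs to a model of case (IV) in which $c^*\ge p\cdot\opt/(4\Delta)$.
\item[(c)] Let $U=1$ and $K\ge2$. There is a model with $d=3$ and $D=K(K+1)/2$, and an instance of it with all $\mu_s>0$, for which $\Gamma\le6$, $\Lambda\le2D$ and $c^*\ge(D-1)/6$.
\end{enumerate}
\end{theorem}

The proof, by the usual change of measure, is in Appendix \ref{app:lower}. Part (a) adapts the multiple-play construction of \citet{Anantharam1987}. In (a) and (b), $\Lambda$ grows only logarithmically as $\Delta\to0$. For small gaps, therefore, the coefficient of $\log n$ in Theorem \ref{thm:main} is within an absolute constant of $c^*$ on these instances, for all the stated values of $K$ and $U$. Part (c) shows that the same can happen when $\Lambda$ dominates, so that $\Lambda$ cannot be dropped.

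\subsubsection{Gap-free bound on regret}

The same policy has a guarantee that does not involve the gaps.

\begin{theorem}\label{thm:free}
Let $R=\sum_iR_i$. There is an absolute constant $C'$ such that FP-CPE satisfies, for every $n\ge1$,
\[
Reg(n)\le C'\sqrt{nRL_n}+C'DL_n\log(en)+C'D\big(\opt+D\log(en)\big)\log(4L_n).
\]
\end{theorem}

\noindent
\emph{Proof of Theorem \ref{thm:free}:} Take $x=\opt/n+\sqrt{RL_n/n}$ in \eqref{eq:withx}. Then $nx=\opt+\sqrt{nRL_n}$, while $\Gamma_xL_n\le RL_n/x\le\sqrt{nRL_n}$ and $\Lambda_x\le D\log(en)$. $\square$

\medskip
In case (I) we have $R\le K\lambda_{max}$, so the leading term is of order at most $\sqrt{K\lambda_{max}nL_n}$. The corresponding term in Theorem 3 of \citet{Grant2020} is of order $K\sqrt{\lambda_{max}n\log(n)/\gamma_{min}}$.

\subsection{Cases (I) and (II): Known detection probabilities or known scaling}\label{sec:known}

In case (I) the types are the cells, with $g_k(\ba)=\gamma_k(\ba)$ and $\mu_k=\lambda_k$. In case (II) they are the pairs $(k,u)$. The exposure of $(k,u)$ is $\phi_u(\ba)$ when $u$ searches $k$, and its rate is $\tau_{ku}=\omega_{ku}\lambda_k$. In both cases the $f_i$ are the indicators of single types, and the scopes are singletons.

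Let $\gamma_{k,max}=\max_\ba\gamma_k(\ba)$, and let $\Delta^{ku}_{min}$ be the smallest positive gap of an action in which $u$ searches $k$. Substituting into the definitions gives the following.

\begin{corollary}\label{cor:known}
The bound \eqref{eq:main} holds in case (I) with $D=K$ and in case (II) with $D=KU$, where respectively
\[
\Gamma=\sum_{k=1}^K\frac{\gamma_{k,max}\lambda_k}{\Delta^k_{min}},\qquad\Gamma\le\sum_{k=1}^K\sum_{u=1}^U\frac{\tau_{ku}}{\Delta^{ku}_{min}}.
\]
\end{corollary}

In case (I), the $k$th summand of $\Gamma$ is smaller than that of \eqref{eq:old} by a factor of at least $K^2/\gamma_{k,min}$. The $k$th summand of $\Lambda$ is logarithmic in the gap. When that gap is finite, the summand is also at most $\opt/\Delta^k_{min}\le K\lambda_{max}/\Delta^k_{min}$, which saves a factor of at least $K/\gamma_{k,min}$. In case (II) the leading term improves on Corollary 1 of \citet{Grant2020} by a factor of order $(KU)^2/\phi_{min}$, where $\phi_{min}$ is the smallest scaling factor.

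\subsection{Cases (III) and (IV): Unknown scaling of detection probabilities}\label{sec:unknown}

In case (III) the types are the triples $(k,u,\ell)$, exposures are $0$ or $1$, and
\[
\log\mu_{(k,u,\ell)}=\log\tau_{ku}+\log\phi_u(\ell).
\]
We list first the $KU$ parameters $\log\tau_{ku}$, each with scope $\{(k,u,\ell):\ell\in[K]\}$. We then list the $KU$ parameters $\log\phi_u(\ell)$, each having all the types of searcher $u$ as its scope. This satisfies (A3). Let $Q_u$ be the largest expected reward of a patrol of searcher $u$. Then $R_i\le\min(\tau_{ku},Q_u)$ for the first group and $R_i=Q_u$ for the second.

In case (IV) a type is a cell $k$ together with a value $\mathbf{z}$ that its covariates can take. Its exposure is $\psi_k(\ba)$ and its rate is $\lambda_k\exp(\mathbf{z}^T\boldsymbol\vartheta)$. We list first the $\log\lambda_k$, each having the types of cell $k$ as its scope. The coordinates of $\boldsymbol\vartheta$ follow, with scope $[D]$.

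\begin{corollary}\label{cor:unknown}
In case (III), the bound \eqref{eq:main} holds with $D=K^2U$ and
\[
\Gamma\le\frac{2K\sum_{u=1}^UQ_u}{\Delta_{min}}.
\]
In case (IV), it holds with $D\le UK^3$ and
\[
\Gamma\le\sum_{k=1}^K\frac{\gamma_{k,max}\lambda_k}{\Delta^k_{min}}+\frac{p\cdot\opt}{\Delta_{min}}.
\]
\end{corollary}

Treating each patrol as an unrelated arm would give only $\frac12K(K+1)\sum_uQ_u/\Delta_{min}$ in case (III). Charging every parameter for the whole reward would give $2KU\,\opt/\Delta_{min}$ in case (III) and $(K+p)\,\opt/\Delta_{min}$ in case (IV). These can be larger than Corollary \ref{cor:unknown} by factors of order $K$, $U$ and $K$ respectively.

The results also indicate when it is valuable to know the scaling. Let $\tau_{max}=\max_{k,u}\tau_{ku}$. All the experiments of \citet{Grant2020} have $\phi_u(\ell)\le2/\ell$. For such functions $Q_u\le2\tau_{max}$, and so $\Gamma\le4KU\tau_{max}/\Delta_{min}$ in case (III). This is only four times the bound $KU\tau_{max}/\Delta_{min}$ that Corollary \ref{cor:known} gives when the scaling is known.

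Slow decay is different. On the instance of Theorem \ref{thm:lower}(b), knowing the scaling gives $\Gamma\le KUQ/(c\Delta)$. For small gaps, ignorance of the scaling then multiplies the optimal coefficient of $\log n$ by at least a constant times $c$, and $c$ may be as large as $\lfloor K/(2U)\rfloor$.

\section{Discussion}\label{sec:disc}

We have shown that logarithmic regret of optimal worst-case order can be achieved in perimeter surveillance without knowing the detection probabilities. The cost of an unknown parameter is governed by the reward within its scope. An event rate is charged for one cell, a scaling factor for one patrol, and a parameter common to all searchers for the whole team.

Our improvements are in the order of the bound. The constant $C$ is large and we have not tried to reduce it, so we make no claim that FP-CPE outperforms FP-CUCB on small problems. The policy also relies on solving \eqref{eq:IP} with side constraints, and \citet{Grant2020} show that integer programs of the form \eqref{eq:IP} are NP-hard in general.

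Two questions remain. The first is whether $\Lambda$, which is needed for general log-linear models, can be reduced from order $K^2U$ to order $KU$ in case (III), apart from logarithms. The second is whether a bound like Theorem \ref{thm:main} holds for low-dimensional detection laws that are not log-linear, such as $1-e^{-\vartheta/\ell}$. At present these can be handled through case (III), at the price of one parameter for each searcher and length.

\appendix

\section{Lemma \ref{lem:plan} Proof: Planning a batch}\label{app:plan}

Write $\bN^0=\bN(P^0)$. For $i\in I$ let $E_i(\mathbf{x})=\min_{h\in V_{i-1}}\|f_i-h\|^2_{\mathbf{x}}$, so that $E_i(\bN)=\|e_i\|^2_\bN>0$. The function $E_i$ is non-decreasing and homogeneous of degree one in $\mathbf{x}$. Consider the potential
\[
F(P)=\sum_{i\in I}w_i\log\frac{E_i(\bN)}{E_i(\bN^0)}-|P|.
\]
It is zero initially. Since $\bN\le(1+|P|)\bN^0$, we have
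\[
F(P)\le W\log(1+|P|)-|P|\le W\log(1+W),
\]
where the last step uses $\log(1+t)\le\log(1+W)+t/(1+W)$ for $t\ge0$. To bound the number of steps, it suffices to show that each raises $F$ by at least $1/4$.

Suppose that a step involves the action $\ba$. Put $\bg=\bg(\ba)$, and let $\bN$ and $e_i$ take their values before the step. Let $y_i=\|e_i\|^2_\bg/\|e_i\|^2_\bN$, so that $\Psi_\bN(\ba)=\sum_iw_iy_i$. As $\bg\le\bN^0\le\bN$, we have $y_i\in[0,1]$.

If $\ba$ is added, then for every $h\in V_{i-1}$ orthogonality gives
\[
\|e_i+h\|^2_{\bN+\bg}=\|e_i\|^2_\bN+\|h\|^2_\bN+\|e_i+h\|^2_\bg\ge\|e_i\|^2_\bN+\|h\|^2_\bg+\|e_i+h\|^2_\bg\ge\|e_i\|^2_\bN+\tfrac12\|e_i\|^2_\bg.
\]
Hence $\log E_i$ rises by at least $\log(1+y_i/2)\ge y_i/3$, and $F$ rises by at least $\Psi_\bN(\ba)/3-1>1/3$.

If $\ba$ is deleted, then $\bN\ge\bN^0+\bg\ge2\bg$. For every $h\in V_{i-1}$,
\[
\|e_i+h\|^2_{\bN-\bg}\ge\|e_i\|^2_\bN+\|h\|^2_\bN-2\|h\|^2_\bg-2\|e_i\|^2_\bg\ge(1-2y_i)\|e_i\|^2_\bN.
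\]
Also $E_i(\bN-\bg)\ge E_i(\bN/2)=E_i(\bN)/2$. Hence $\log E_i$ falls by at most
\[
-\log\max(1/2,\,1-2y_i)\le(4\log2)y_i\le3y_i,
\]
by convexity for $y_i\le1/4$ and directly otherwise. So $F$ rises by at least $1-3\Psi_\bN(\ba)>1/4$.

(i) The first claim is the stopping rule. The vectors $\bg(\ba)$ of the entries of $P^0$ and $P$ sum to $\bN$, so their scores sum to $W$. Each score is at most $4$, which gives the second claim.

(ii) By (A3), every $h\in V_{i-1}$ can be written as $h_1+h_2$ with $h_1,h_2\in V_{i-1}$, where $h_1$ vanishes outside $S_i$ and $h_2$ vanishes on $S_i$. Then $\|f_i-h\|^2_\bN=\|f_i-h_1\|^2_\bN+\|h_2\|^2_\bN$. The minimiser therefore has $h_2=0$, and $e_i=f_i-h_1$ vanishes outside $S_i$.

(iii) At termination every entry of $P$ has score at least $1/4$. The number of entries in $\cB'$ is thus at most
\[
4\sum_{i\in I}\frac{w_i}{\|e_i\|^2_\bN}\sum_{\ba\in P,\ \ba\in\cB'}\|e_i\|^2_{\bg(\ba)}.
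\]
The inner sum is at most $\|e_i\|^2_\bN$. By (ii), it is zero unless $\cB'$ meets $S_i$. $\square$

\section{Lemma \ref{lem:conc} Proof: Concentration of Poisson counts}\label{app:conc}

Let $\kl(y,M)=y\log(y/M)-y+M$, the divergence between Poisson distributions with means $y$ and $M$.

(i) If $M_s=0$ then $Z_s=0$, so suppose $M_s>0$. Chernoff's bound gives $\mathbb{P}(Y_s\ge y)\le e^{-\kl(y,M_s)}$ for $y\ge M_s$, and $\mathbb{P}(Y_s\le y)\le e^{-\kl(y,M_s)}$ for $0\le y\le M_s$. From $\log\sqrt{M/y}\le\sqrt{M/y}-1$ we obtain $\kl(y,M)\ge(\sqrt y-\sqrt M)^2$. Therefore $\mathbb{P}(Z_s>x)\le2e^{-x}$ for all $x>0$. It follows that
\[
\mathbb{E}e^{Z_s/2}=1+\int_0^\infty\tfrac12e^{x/2}\,\mathbb{P}(Z_s>x)\,dx\le3.
\]
By independence and Markov's inequality, $\mathbb{P}(\sum_sZ_s>H)\le3^De^{-H/2}\le e^{-\beta}$.

(ii) We may assume $\sigma>0$. Put $\alpha=\sqrt\beta/\sigma$. Since $t_s^2\beta\le t_s^2M_s\le\sigma^2$, we have $|\alpha t_s|\le1$. As $e^y-1-y\le y^2$ for $|y|\le1$,
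\[
\log\mathbb{E}\exp\Big(\pm\alpha\sum_st_s(Y_s-M_s)\Big)=\sum_sM_s\big(e^{\pm\alpha t_s}-1\mp\alpha t_s\big)\le\alpha^2\sigma^2=\beta.
\]
Markov's inequality bounds each tail by $\exp(\beta-2\alpha\sigma\sqrt\beta)=e^{-\beta}$. $\square$

\section{Theorem \ref{thm:main} Proof: Accuracy and cost of FP-CPE}\label{app:props}

\noindent
\emph{Proof of Proposition \ref{prop:acc}:} Write $\epsilon=\epsilon_j$ and $\cB=\cB_j$. Throughout, we consider only types met by $\cB$, for which $N^0_s>0$.

\emph{The survey.} By Lemma \ref{lem:conc}(i), with probability at least $1-e^{-\beta}$ we have $|\sqrt{Y^0_s}-\sqrt{N^0_s\mu_s}|\le\sqrt H$ for all $s$. Condition on a survey with this property. For $s\in\cT$ we have $\sqrt H\le\frac14\sqrt{Y^0_s}$, which gives the first part of \eqref{eq:acc}. Put $M_s=N_s\mu_s$. Since $\bN\ge\bN^0$,
\begin{equation}\label{eq:split}
N_s\rho_s\ge16H\ \text{ and }\ M_s\ge9H\quad\text{for }s\in\cT,\qquad\mu_s\le\frac{25H}{N^0_s}\quad\text{for }s\notin\cT.
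\end{equation}
By \eqref{eq:survey}, every $\ba\in\cB$ satisfies
\begin{equation}\label{eq:small}
25H\sum_s\frac{g_s(\ba)}{N^0_s}\le\frac\epsilon2.
\end{equation}
The quantities $\cT$, $\rho_s$ and $\bN$ are now fixed, and the $Y_s$ are independent Poisson variables with means $M_s$. Let $\Pi$ be the $\langle\cdot,\cdot\rangle_\bN$-orthogonal projection onto $V_d$.

\emph{The design.} For $\ba\in\cB$ define $b_\ba(s)=g_s(\ba)\mu_s/(N_s\rho_s)$ on $\cT$. Then $\langle b_\ba,h\rangle_\bN=\sum_{s\in\cT}g_s(\ba)\mu_sh(s)$ for every $h$. By Lemma \ref{lem:plan}(ii) and the Cauchy--Schwarz inequality,
\[
\langle b_\ba,e_i\rangle_\bN^2\le\Big(\sum_{s\in S_i\cap\cT}g_s(\ba)\mu_s\Big)\Big(\sum_{s\in\cT}g_s(\ba)\mu_se_i(s)^2\Big)\le\Big(\frac{25}{16}\Big)^2\tilde R_i\,\|e_i\|^2_{\bg(\ba)}.
\]
Expanding in the basis $(e_i)_{i\in I}$ and using Lemma \ref{lem:plan}(i), we find
\begin{equation}\label{eq:var}
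\|\Pi b_\ba\|^2_\bN=\sum_{i\in I}\frac{\langle b_\ba,e_i\rangle_\bN^2}{\|e_i\|^2_\bN}\le\Big(\frac{25}{16}\Big)^2\frac{\epsilon^2}{625\beta}\Psi_\bN(\ba)\le\frac{\epsilon^2}{64\beta}.
\end{equation}

\emph{The noise.} Let $\zeta(s)=Y_s/M_s-1$ on $\cT$. Then $\langle\Pi b_\ba,\zeta\rangle_\bN=\sum_{s\in\cT}t_s(Y_s-M_s)$, with the constants $t_s=(\Pi b_\ba)(s)\rho_s/\mu_s$. These satisfy
\[
\sum_{s\in\cT}t_s^2M_s\le\frac{16}9\|\Pi b_\ba\|^2_\bN\le\frac{\epsilon^2}{36\beta}.
\]
By \eqref{eq:split}, Lemma \ref{lem:conc}(ii) applies. Together with Lemma \ref{lem:conc}(i), it shows that
\begin{equation}\label{eq:events}
|\langle\Pi b_\ba,\zeta\rangle_\bN|\le\frac\epsilon3\ \text{ for all }\ba\in\cB,\qquad\max_sZ_s\le\beta,\qquad\sum_sZ_s\le H,
\end{equation}
except with probability at most $(2|\cA|+2D+1)e^{-\beta}$. Including the survey, the total probability of failure is at most $6A^2e^{-\beta}$. The rest of the argument is deterministic, given \eqref{eq:events}.

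\emph{The logarithm.} For $s\in\cT$ let $\nu_s=\sqrt{Y_s/M_s}-1$. Then $M_s\nu_s^2=Z_s$, and so $\nu_s^2\le\beta/(9H)\le1/9$. In particular $Y_s\ge1$. Let $\xi(s)=\log(Y_s/M_s)=2\log(1+\nu_s)$, and note that $\zeta(s)=2\nu_s+\nu_s^2$. For $|\nu|\le1/3$ we have $|\log(1+\nu)|\le\frac32|\nu|$ and $0\le\nu-\log(1+\nu)\le\nu^2$. Hence $|\xi(s)|\le3|\nu_s|$ and $|\zeta(s)-\xi(s)|\le3\nu_s^2$. Since $N_s\rho_s\le\frac{16}9M_s$,
\begin{equation}\label{eq:logs}
\|\xi\|^2_\bN\le16\sum_{s\in\cT}Z_s\le16H,\qquad\|\zeta-\xi\|^2_\bN\le16\sum_{s\in\cT}Z_s\nu_s^2\le\frac{16\beta}9.
\end{equation}

\emph{The error.} The rates are positive on $\cT$, so by (A2) the function $s\mapsto\log\mu_s$ lies in $V_d$. Therefore $\hat f=\log\mu+\eta$ with $\eta=\Pi\xi$, and
\begin{equation}\label{eq:error}
\hat r(\ba)-r(\ba)=\langle b_\ba,\eta\rangle_\bN+\sum_{s\in\cT}g_s(\ba)\mu_s\big(e^{\eta(s)}-1-\eta(s)\big)-\sum_{s\notin\cT}g_s(\ba)\mu_s.
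\end{equation}
The first term equals $\langle\Pi b_\ba,\zeta\rangle_\bN-\langle\Pi b_\ba,\zeta-\xi\rangle_\bN$. By \eqref{eq:var}, \eqref{eq:events} and \eqref{eq:logs}, its absolute value is at most
\[
\frac\epsilon3+\frac{\epsilon}{8\sqrt\beta}\cdot\frac{4\sqrt\beta}3=\frac\epsilon2.
\]
For each $s\in\cT$ we have $N_s\rho_s\eta(s)^2\le\|\eta\|^2_\bN\le\|\xi\|^2_\bN\le16H$. By \eqref{eq:split} this gives $|\eta(s)|\le1$, and so
\[
0\le\mu_s\big(e^{\eta(s)}-1-\eta(s)\big)\le\frac{25}{16}\rho_s\eta(s)^2\le\frac{25H}{N^0_s}.
\]
By \eqref{eq:split} and \eqref{eq:small}, the last two terms of \eqref{eq:error} together have absolute value at most $\epsilon/2$. This proves the second part of \eqref{eq:acc}. $\square$

\medskip\noindent
\emph{Proof of Proposition \ref{prop:cost}:} By Lemma \ref{lem:plan}(iii), the initialisation lasts at most $D+4D$ rounds, and so costs at most $5D\,\opt$. In a good epoch its counts satisfy $N_s\mu_s\le2(Y_s+H)\le4N_s\mu_s+6H$. With \eqref{eq:survey}, this gives
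\[
\opt\le\epsilon_1\le4\,\opt+24H.
\]

Let $\delta_j=8\epsilon_j$. We claim that $\cB_j$ contains every optimal action and that all its members have gap at most $\delta_j$. This is clear for $j=1$. If it holds for $j$, then by \eqref{eq:acc} every optimal $\ba^*$ has $\hat r(\ba^*)\ge\opt-\epsilon_j\ge\max_{\cB_j}\hat r-2\epsilon_j$, and so is retained. Every retained $\ba$ has $r(\ba)\ge\hat r(\ba^*)-3\epsilon_j\ge\opt-4\epsilon_j=\opt-\delta_{j+1}$. The claim follows by induction.

Let $\cB'_j=\{\ba\in\cB_j:\Delta_\ba>x\}$. If $\cB'_j$ meets a set $S$ of types, then $\delta_j\ge\max(\Delta(S),x)$. If $i\in I$ in the second planning step of phase $j$, then $f_i$ is non-zero at some type met by $\cB_j$. If in addition $\cB'_j$ meets $S_i$, it follows that $\delta_j\ge\max(\Delta^i,x)$. We now bound the cost of the three kinds of play in a phase, counting only actions in $\cB'_j$.

\emph{Covers.} Each cover is played twice. The total cost is at most
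\[
2D\sum_j\delta_j\le32D\epsilon_1\le128D\,\opt+768DH.
\]

\emph{The rest of the surveys.} By Lemma \ref{lem:plan}(iii), the rest of survey $j$ has at most $800H/\epsilon_j=6400H/\delta_j$ entries in $\cB'_j$ for each type $s$ with $\delta_j\ge\max(\Delta(s),x)$. Each is played twice and has gap at most $\min(\delta_j,\opt)$. As the $\delta_j$ halve, the total cost is at most
\begin{align*}
12800H\sum_s\ \sum_{j:\,\delta_j\ge\max(\Delta(s),x)}\min\Big(1,\frac{\opt}{\delta_j}\Big)&\le12800H\sum_s\Big(3+\frac1{\log2}\log^+\frac{\opt}{\max(\Delta(s),x)}\Big)\\
&\le38400H\Lambda_x.
\end{align*}

\emph{The lists $P$.} By \eqref{eq:acc}, $\tilde R_i\le\frac{16}9R_i$, so in phase $j$ we have $w_i\le\frac{640000}9\beta R_i/\delta_j^2$. By Lemma \ref{lem:plan}(iii), the total cost is at most
\[
4\cdot\frac{640000}9\,\beta\sum_iR_i\sum_{j:\,\delta_j\ge\max(\Delta^i,x)}\frac1{\delta_j}\le\frac{5120000}9\,\beta\,\Gamma_x\le6\cdot10^5\,\beta\,\Gamma_x.
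\]

Adding these costs to that of the initialisation, and using $D\le\Lambda_x$, completes the proof. $\square$

\section{Theorem \ref{thm:lower} Proof: Lower bounds on regret}\label{app:lower}

We first recall the change of measure argument. Take two instances $(\lambda,\gamma)$ and $(\lambda',\gamma')$ of the same model that have no optimal action in common. Let $\mathbb{P}$ and $\mathbb{P}'$ be the laws of the first $n$ rounds under a uniformly good policy. By the chain rule, their divergence is
\[
\mathrm{KL}_n=\mathbb{E}\sum_{t=1}^n\sum_{k=1}^K\kl\big(\lambda_k\gamma_k(\ba_t),\lambda'_k\gamma'_k(\ba_t)\big).
\]
The Bretagnolle--Huber inequality states that $\mathbb{P}(G)+\mathbb{P}'(G^c)\ge\frac12e^{-\mathrm{KL}_n}$ for every event $G$ \citep[Theorem 14.2]{Lattimore2020}. Let $G$ be the event that at most $n/2$ of the actions played are optimal in the first instance, and let $\delta$ be the smallest positive gap in either instance. The two regrets then sum to at least $\frac14n\delta e^{-\mathrm{KL}_n}$. Both are $o(n^\alpha)$ for all $\alpha>0$, so
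\begin{equation}\label{eq:change}
\liminf_{n\to\infty}\frac{\mathrm{KL}_n}{\log n}\ge1.
\end{equation}
We also use the identity $\kl(ty,ty')=t\,\kl(y,y')$. Since $t-\log(1+t)\le t^2/2$ for $t\ge0$,
\begin{equation}\label{eq:kl}
\kl(y-\Delta,y+\Delta)\le\frac{2\Delta^2}{y-\Delta}\le\frac{4\Delta^2}y,\qquad0<\Delta\le y/2.
\end{equation}

(a) Let $\lambda_k=\lambda$ for $k\le U$ and $\lambda_k=\lambda-\Delta$ for $k>U$. Let the detection probability be $1$ on patrols of one cell, and $1/(2\ell)$ on patrols of length $\ell\ge2$. The optimal actions place one searcher on each of the first $U$ cells, and $\opt=U\lambda$. A searcher used in any other way, or left idle, earns at most $\lambda-\Delta$. The detection probabilities of any patrol sum to at most $1$. Hence $\Delta_{min}=\Delta$, $\Gamma\le K\lambda/\Delta$ and
\[
\Delta_\ba\ge\Delta\sum_{k>U}\gamma_k(\ba).
\]
Fix $k>U$ and raise $\lambda_k$ to $\lambda+\Delta$. No formerly optimal action remains optimal. By \eqref{eq:change} and \eqref{eq:kl}, $\liminf_n\mathbb{E}\sum_{t\le n}\gamma_k(\ba_t)/\log n\ge\lambda/(4\Delta^2)$. Summing over $k>U$ gives $c^*\ge(K-U)\lambda/(4\Delta)\ge K\lambda/(8\Delta)$.

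(b) Let all rates equal $\lambda=Q/c$ and all baselines equal $1$. Put $\eta=\Delta/\lambda$, so that $\eta\le c/(2K)\le1/4$. For every searcher let
\[
\phi_u(\ell)=1\ \text{ for }\ell\le c,\qquad\phi_u(\ell)=\frac{c-\eta}\ell\ \text{ for }\ell>c.
\]
A patrol of length $c$ earns $Q$, a longer one earns $Q-\Delta$, and a shorter one earns at most $Q-\lambda\le Q-\Delta$. So the optimal actions give every searcher $c$ cells, and $\Delta_{min}=\Delta$. Corollary \ref{cor:unknown} gives $\Gamma\le2KUQ/\Delta$. The gap of an action is at least $\Delta$ times the number of its patrols that are longer than $c$.

Fix $u$ and a length $\ell$ with $c<\ell\le K-(U-1)c$, and raise the single value $\phi_u(\ell)$ to $(c+\eta)/\ell$. The function $\phi_u$ remains non-increasing and at most $1$. For $\ell=c+1$ this is because $\eta\le1$, and for larger $\ell$ it is because $2\eta\ell\le c$. Searcher $u$ now earns $Q+\Delta$ on $\ell$ cells and leaves room for the others to earn $Q$ each. So no formerly optimal action remains optimal.

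The two instances differ only in rounds in which $u$ patrols $\ell$ cells. Each such round contributes $\kl(Q-\Delta,Q+\Delta)\le4\Delta^2/Q$ to $\mathrm{KL}_n$. By \eqref{eq:change}, the expected number of these rounds is at least $(Q/(4\Delta^2)-o(1))\log n$. Each pair $(u,\ell)$ therefore contributes at least $Q/(4\Delta)$ to $c^*$. There are $U(K-Uc)\ge KU/2$ pairs, which gives $c^*\ge KUQ/(8\Delta)$. The alternative instances used here do not alter any rate or baseline.

If $U=1$, then $Q=\opt$. Let only $p$ of the values $\phi_1(\ell)$ with $\ell>c$ be unknown. This is a model of case (IV), in which the covariates are the indicators of these $p$ lengths. The same argument gives $c^*\ge p\cdot\opt/(4\Delta)$.

(c) Number the patrols $s=0,\dots,D-1$. Give all cells of patrol $s$ the type $s$, with exposure $1$. Let $f_1,f_2,f_3$ vanish at $s=0$ and equal $1,s,s^2$ for $s\ge1$, each with the set of all types as its scope. Any rates $\mu_s\in(0,2]$ can be realised by taking $\lambda_k=2$ for all $k$ and detection probability $\mu_s/(2\ell_s)$ on patrol $s$, where $\ell_s$ is its length.

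Choose $\eta\in(0,1/2]$ so small that $\eta D^3\log(2/\eta)\le1$. Take $\mu_0=1$ and $\mu_s=\eta$ for $s\ge1$. Then $\opt=R_i=1$ and $\Delta_{min}\ge1/2$, so $\Gamma\le6$ and $\Lambda\le2D$.

For $j\in[D-1]$ define an alternative instance by $\mu^j_0=1$ and $\mu^j_s=2(\eta/2)^{(s-j)^2}$ for $s\ge1$. It satisfies (A2), and its only optimal action is patrol $j$. We have $\kl(\eta,\mu^j_j)\le2$. For $s\ge1$ with $s\ne j$ we have $\mu^j_s\le\eta$, and so
\[
\kl(\eta,\mu^j_s)\le\eta\log(\eta/\mu^j_s)\le\eta D^2\log(2/\eta)\le1/D.
\]
Thus $\sum_j\kl(\eta,\mu^j_s)\le3$ for every $s\ge1$, while the other actions contribute no divergence. Let $T_n$ be the number of plays of patrols $s\ge1$ in the first $n$ rounds. Summing \eqref{eq:change} over $j$ gives $\liminf_n3\,\mathbb{E}T_n/\log n\ge D-1$. Since $Reg(n)\ge\mathbb{E}T_n/2$, we conclude that $c^*\ge(D-1)/6$. $\square$

\end{document}
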